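\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sob}{\mathrm{Sob}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\capa}{\mathrm{Cap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\title{\bf Optimal distribution-free learning with Sobolev smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning under a notion of smoothness that averages over pairs of points, namely $\iint K(x,y)|f(x)-f(y)|^p\,d\mu(x)\,d\mu(y)$, where $K$ is a similarity kernel and $\mu$ is the unknown sampling distribution. It covers the Sobolev--Slobodetskii seminorms, which have been regarded as too weak to control sample complexity under general distributions, and the graph Laplacian and graph cut penalties. For every kernel, every $p\in[1,2]$ and every smoothness budget above an explicit threshold, we determine the distribution-free minimax risk up to absolute constants, in both the realizable and the agnostic setting, and attain it with efficient algorithms. For $p>2$ we determine the agnostic risk up to a logarithm. The rates are given by minimal energy problems of potential theory, because the hardest distributions are those so spread out that every labeling is smooth. In particular, for the kernel $\rho^{-\theta}$ on a compact metric space, learning is possible if and only if the Riesz capacity vanishes, so the threshold for $\theta$ is the Hausdorff dimension.
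\end{abstract}

\section{Introduction}

Many learning methods assume that similar points have similar labels. A Lipschitz or H\"older condition demands this of every pair of points, including pairs that the learner will never meet. One would like to demand it only on average, under the distribution that generates the data, and to assume nothing else about that distribution.

\citet{agk} and \citet{hkk23,hkk24} developed such a theory for the average slope
\[
\E_{X\sim\mu}\Big[\sup_{y\ne X}\frac{|f(X)-f(y)|}{\rho(X,y)^\beta}\Big].
\]
Here one point is averaged and the other is still chosen in the worst way. The classical notion of average smoothness averages both:
\begin{equation}\label{eq:energy}
\En_p(f,\mu):=\E_{X,X'\sim\mu}\big[K(X,X')\,|f(X)-f(X')|^p\big].
\end{equation}
For $K(x,y)=\|x-y\|^{-d-sp}$ on $\R^d$, this is the $p$-th power of the Sobolev--Slobodetskii seminorm of order $s$. For a general $K$, it is the population version of the penalty used in graph-based learning: the Laplacian form when $p=2$, and the cut weight when $f$ is binary.

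\citet[Section 1.1]{hkk23}, relying on an appendix of \citet{agk}, set this notion aside as unable to control sample complexity under general measures. They also point out that they know of no distribution-independent bounds for Sobolev- or Besov-type classes. We show that (\ref{eq:energy}) does support a distribution-free theory. We identify when it fails, and find the optimal rate when it does not.

\paragraph{Our contributions.}
There is an obvious obstruction to learning. If $\mu$ sits on points that interact so weakly that $\E[K(X,X')\one\{X\ne X'\}]\le L$, then every $f:\Omega\to[0,1]$ satisfies $\En_p(f,\mu)\le L$, and each atom must be learned separately. Our main result is that for $p\le2$ this is the only obstruction, up to absolute constants and whatever the kernel. For $p>2$ the same holds in the agnostic setting up to a logarithm, once the labels may be rescaled.

\begin{itemize}[leftmargin=*]
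\item \textbf{Complexity bound for all weighted graphs (Theorem~\ref{thm:rad}).} If bounded smooth functions on a graph correlate with random signs, then the graph carries a weakly interacting measure that is equally hard to learn, up to a constant. This is the main technical step.

\item \textbf{Realizable algorithm (Theorem~\ref{thm:re}).} A parameter-free weighted average has risk $O(\M(Ln^2)/n)$, where $\M(t)$ is the largest number of points whose total pairwise interaction is at most $t$.

\item \textbf{Agnostic algorithms (Theorems~\ref{thm:ag} and~\ref{thm:sq}).} We give efficient learners for the absolute loss, which includes classification, and for the squared loss. Appendix~\ref{app:higher} extends the latter to smoothness of higher order.

\item \textbf{Matching lower bounds (Theorem~\ref{thm:lower}).} For $p\le2$ all three rates are optimal up to absolute constants, even among learners that know $\mu$.

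\item \textbf{Characterization of learnability (Corollary~\ref{cor:cap}).} Under a mild condition on the kernel, the minimax risk tends to zero exactly when the space has zero capacity. For $K=\rho^{-\theta}$ this is governed by the Hausdorff dimension, which can be far below the dimension given by covering numbers.

\item \textbf{Explicit rates (Section~\ref{sec:ex}).} On $[0,1]^d$, the agnostic rate for the Sobolev--Slobodetskii class is $n^{-\min\{s/d,\ sp/(2d+sp),\ 1/2\}}$ up to logarithms. For $p\le2$ we also determine the logarithms, including a factor $\log^{3/4}n$ at the transition to the parametric rate.
\end{itemize}

\subsection{Related work.}

For average $\beta$-H\"older functions in dimension $d$, \citet{hkk23} obtain the realizable rate $n^{-\beta/(d+\beta)}$, tight up to logarithms, and an agnostic upper bound of order $n^{-\beta/(d+2\beta)}$. \citet{hkk24} attain the latter in polynomial time. Both papers rest on bracketing, which is unavailable here. When $\mu$ has no atoms, (\ref{eq:energy}) vanishes on the indicator of every finite set, so uniform convergence fails.

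Cut and Laplacian penalties go back to \citet{bc}, \citet{zgl} and \citet{sk}. One line of analysis fixes the graph and states bounds in terms of its cuts, spanning trees or spectrum \citep{h06,cgvz,swt,kvz}. Another draws the points at random and compares the graph with a continuum limit. The closest work of this kind is that of \citet{gbt}. They prove optimal in-sample rates for Laplacian smoothing over first-order Sobolev balls in dimension at most three, for a Lipschitz design density bounded above and below. Our bounds are out of sample and assume nothing about the design or the noise. The kernel need not be positive definite or come from a metric.

Our prediction rules adapt known ones, and the contribution is their analysis. The realizable rule is the interpolant of \citet{shepard}, studied for $K=\|x-y\|^{-d}$ by \citet{dgk}. The absolute loss rule uses the random playout method, which originates with \citet{cover}; see \citet{rss}, and \citet{rs} for its use on a fixed graph. The squared loss rule and its leave-one-out inequality are those of \citet{fw}. To extract weakly interacting sets we use random sampling with deletion, as in the probabilistic proof of Tur\'an-type bounds \citep{as} and in the hard-core process of \citet{matern}. The lower bounds use Assouad's method \citep{tsy}.

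\section{Preliminaries}

\paragraph{Setting.}
Let $\Omega$ be a standard Borel space and let $\D$ be a distribution on $\Omega\times[0,1]$ with marginal $\mu$. We write $L_\D(f):=\E|f(X)-Y|$ and $L^{\rm sq}_\D(f):=\E(f(X)-Y)^2$. A learner, possibly randomized, maps a sample $(X_i,Y_i)_{i=1}^n\sim\D^n$ to a function $\widehat f:\Omega\to[0,1]$. For binary labels, $L_\D(\widehat f)$ is the error of the classifier that predicts $1$ with probability $\widehat f(x)$.

Given a class $\F(\mu)$ for each marginal $\mu$, the agnostic minimax risk is
\[
R^{\rm ag}_n(\F):=\inf_{\text{learners}}\ \sup_\D\Big(\E L_\D(\widehat f)-\inf_{f\in\F(\mu)}L_\D(f)\Big).
\]
The realizable risk $R^{\rm re}_n(\F)$ restricts the supremum to those $\D$ with $Y=f^*(X)$ almost surely for some $f^*\in\F(\mu)$. The risk $R^{\rm sq}_n(\F)$ is defined like $R^{\rm ag}_n(\F)$, with the squared loss.

\paragraph{Kernels.}
A \emph{kernel} is a symmetric measurable function $K:\Omega^2\to[0,\infty]$ that is finite off the diagonal. The diagonal plays no role in (\ref{eq:energy}), and we set $K(x,x)=\infty$, with the convention $0\cdot\infty=0$. The lower bounds, and only they, involve the threshold
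\[
\kappa:=\inf_{z,z'\in\Omega}\ \sup_{x\in\Omega}\ \min\{K(x,z),K(x,z')\}.
\]
On a metric space $(\Omega,\rho)$, the Riesz kernel $K=\rho^{-\theta}$ has $\kappa\le(2/\mathrm{diam}\,\Omega)^\theta$. A kernel that vanishes beyond some distance $h<\mathrm{diam}(\Omega)/2$ has $\kappa=0$.

\paragraph{Interaction energy and capacity.}
The \emph{interaction energy} of a tuple $\x=(x_1,\dots,x_m)$ with weights $w\in[0,\infty)^m$ is
\[
I(\x,w):=\sum_{i\ne j}w_iw_jK(x_i,x_j).
\]
All such sums are over ordered pairs. We write $I(\x)$ when all weights are $1$. Let $I_m:=\inf_{\x\in\Omega^m}I(\x)$. Averaging over subtuples shows that $I_m/(m(m-1))$ is nondecreasing. The reciprocal of its limit is the \emph{capacity} $\capa\in[0,\infty]$.

For $K=\rho^{-\theta}$ on a compact metric space, this is the usual Riesz capacity: $1/\capa=\inf_\nu\iint K\,d\nu\,d\nu$ over probability measures $\nu$ \citep[see][]{fn}. By Frostman's theorem, it is zero when $\theta$ exceeds the Hausdorff dimension $\dim_H\Omega$, and positive when $\theta<\dim_H\Omega$ \citep[Chapter 8]{mattila}.

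\subsection{Sobolev smoothness.}
For $p\ge1$ and $L>0$, define the following classes of measurable functions:
\[
\Sob^p_L(\mu):=\{f:\Omega\to[0,1]\ :\ \En_p(f,\mu)\le L\},\qquad
\Cut_L(\mu):=\{f:\Omega\to\{0,1\}\ :\ \En_1(f,\mu)\le L\}.
\]
For $p\le2$ we have $\Cut_L\subset\Sob^p_L\subset\Sob^2_L$.

Our rates are expressed through two extremal problems. The first counts points:
\[
\M(t):=\sup\{m:\ I(\x)\le t\text{ for some }\x\in\Omega^m\},\qquad
\phi_n(L):=\min\Big\{1,\frac{\M(Ln^2)}{n}\Big\}.
\]
One may view $\M$ as a soft packing number. For $K=\one\{\rho\le h\}$, the value $\M(0)$ is the ordinary one. The second problem allows unequal weights:
\[
v_n(w):=\sum_i\min\Big\{w_i,\sqrt{\frac{w_i}{n}}\Big\},\qquad
\Phi_n(L):=\sup\Big\{v_n(w):\ \sum_iw_i\le1,\ I(\x,w)\le L\Big\},
\]
where the supremum is over all finite weighted tuples. The quantity $v_n(w)$ is the order of the excess risk of learning unrelated noisy labels on atoms of masses $w_i$. Note that $\Phi_n$ is nonincreasing in $n$. Taking weights $1/n$, or a single atom, gives $\max\{\phi_n(L),n^{-1/2}\}\le\Phi_n(L)\le1$. Finally, let
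\[
\Phi_{n,p}(L):=\Phi_n(L)\ \text{ for }p\le2,\qquad
\Phi_{n,p}(L):=\int_0^1\Phi_n(L/r^p)\,dr\ \text{ for }p>2.
\]

\section{Complexity bounds}\label{sec:complexity}

The results of this section concern an arbitrary tuple $\x\in\Omega^n$, and hence an arbitrary weighted graph. Write $K_{ij}:=K(x_i,x_j)$ and
\[
Q_p(f):=\sum_{i\ne j}K_{ij}|f_i-f_j|^p,\qquad f\in\R^n.
\]
This is finite exactly on the subspace $V$ of vectors with $f_i=f_j$ whenever $x_i=x_j$.

\begin{theorem}\label{thm:rad}
Let $\sigma$ be uniform on $\{-1,1\}^n$, and let $F=F(\sigma)\in[0,1]^n$ satisfy $\E Q_p(F)\le Ln^2$. Then
\[
\frac1n\,\E\langle\sigma,F\rangle\le400\,\Phi_{n,p}(L).
\]
In particular, the right-hand side bounds the Rademacher complexity of $\{f\in[0,1]^n:Q_p(f)\le Ln^2\}$.
\end{theorem}

We also need a spectral counterpart. For $\lambda>0$, the \emph{Laplacian smoother} is the matrix $H$ defined by
\begin{equation}\label{eq:H}
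Hy:=\arg\min_{f\in\R^n}\big\{\|f-y\|_2^2+\lambda Q_2(f)\big\}.
\end{equation}

\begin{proposition}\label{prop:trace}
If $t>0$, $\M(t)<\infty$ and $\lambda=\M(t)/t$, then $\tr H\le16\,\M(t)$.
\end{proposition}

Both results are proved in Section~\ref{sec:proofs}. The idea behind Theorem~\ref{thm:rad} is that $F$ supplies the geometry that the kernel lacks. In the distance $\Delta_{ij}=(\E(F_i-F_j)^2)^{1/2}$, pairs that are far apart carry little kernel weight. A random $r$-separated set of indices therefore interacts weakly, and by the definition of $\Phi_n$ it cannot be large. So at every scale $r$, typical points have many neighbors. This in turn bounds the spectrum of $\E[FF^\top]$, and with it the correlation of $F$ with $\sigma$. For $p\le2$, scale $r$ contributes $O(r^{-1/2})\Phi_n(L)$. This is integrable, which is why no logarithm is lost.

\section{Realizable learning algorithm}

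Consider the rule
\begin{equation}\label{eq:shepard}
\widehat f(x):=\frac{\sum_{i=1}^nK(x,X_i)Y_i}{\sum_{i=1}^nK(x,X_i)}.
\end{equation}
It returns the observed label if $x$ is a sample point, and $0$ if the denominator vanishes.

\begin{theorem}\label{thm:re}
For every kernel, every $L>0$ and every $\D$ realizable by $\Sob^2_L(\mu)$, the rule (\ref{eq:shepard}) satisfies $\E L_\D(\widehat f)\le3\phi_n(L)$.
\end{theorem}

\begin{remark}[Euclidean case]
Let $\Omega=[0,1]^d$ and $K=\|x-y\|^{-d-2s}$, and suppose the seminorm $\En_2(f^*,\mu)^{1/2}$ is at most $\Lambda$, where $\Lambda\ge1$. The bound is then $O(\Lambda^{d/(d+s)}n^{-s/(d+s)})$. This has the same form as the average H\"older rate of \citet{hkk23}, without the logarithms.
\end{remark}

The proof is a leave-one-out argument. A point of large weighted degree is predicted well unless it contributes much to $Q_2$. The points of small degree interact weakly, so there are few of them.

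\section{Agnostic learning algorithms}

For the absolute loss, let $N:=n+1$ and fix $\lambda>0$. The learner draws $T\in\{1,\dots,N\}$ and $b\in\{0,1\}^N$ uniformly and independently. It answers a query $x$ as follows.
\begin{enumerate}
\item Form the tuple $(X_1,\dots,X_{T-1},x,X_T,\dots,X_n)$ and its penalty $Q_p$. For $y\in[0,1]^N$ let
\[
U(y):=\min_{f\in[0,1]^N}\big\{\|f-y\|_1+\lambda Q_p(f)\big\}.
\]
\item Compute $u(c):=U(Y_1,\dots,Y_{T-1},c,b_{T+1},\dots,b_N)$ for $c=0$ and $c=1$.
\item Return $\widehat f(x):=\frac12(1+u(0)-u(1))$.
\end{enumerate}

\begin{theorem}\label{thm:ag}
For every kernel, $p\ge1$ and $L>0$, this learner with $\lambda=400\,\Phi_{n,p}(L)/(LN)$ satisfies
\[
\E L_\D(\widehat f)\le L_\D(f)+400\,\Phi_{n,p}(L)\Big(1+\frac{\En_p(f,\mu)}{L}\Big)
\]
for every $\D$ and every measurable $f:\Omega\to[0,1]$.
\end{theorem}

For the squared loss, let $H$ be the smoother (\ref{eq:H}) of the tuple $(X_1,\dots,X_n,x)$, and return
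\begin{equation}\label{eq:fw}
\widehat f(x):=(1-H_{NN})\sum_{j=1}^nH_{Nj}Y_j.
\end{equation}

\begin{theorem}\label{thm:sq}
For every kernel and $L>0$, the rule (\ref{eq:fw}) with $\lambda=\phi_n(L)/(Ln)$ satisfies
\[
\E L^{\rm sq}_\D(\widehat f)\le L^{\rm sq}_\D(f)+\phi_n(L)\Big(32+\frac{\En_2(f,\mu)}{L}\Big)
\]
for every $\D$ and every measurable $f:\Omega\to[0,1]$.
\end{theorem}

\begin{remark}[Computational complexity]
Each learner has one tuning parameter $\lambda$, whose value does not depend on $\D$. Given $\lambda$, the first solves two convex programs in $N$ variables per query. For $p=1$ and binary labels these are minimum cut problems. The second solves one linear system.
\end{remark}

Both proofs place the query among the sample points and use exchangeability. The excess risk is then at most the expected penalty of $f$ plus a complexity term of the random graph. Section~\ref{sec:complexity} bounds that term for every graph.

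\section{Lower bound}

\begin{theorem}\label{thm:lower}
For every kernel, every $n\ge1$ and every $L>\kappa$,
\[
R^{\rm re}_n(\Cut_L)\ge\frac{\phi_n(L)}{18},\qquad
R^{\rm sq}_n(\Cut_L)\ge\frac{\phi_n(L)}{36},\qquad
R^{\rm ag}_n(\Cut_L)\ge\frac{\Phi_n(L)}{48}.
\]
Moreover, for all $p\ge1$, $L>0$ and $a\in(0,1]$ with $L/a^p>\kappa$,
\[
R^{\rm re}_n(\Sob^p_L)\ge\frac{a\,\phi_n(L/a^p)}{18},\qquad
R^{\rm ag}_n(\Sob^p_L)\ge\frac{a\,\Phi_n(L/a^p)}{48}.
\]
These bounds hold even if the learner is given $\mu$.
\end{theorem}

The condition $L>\kappa$ lets us put unused probability mass on one distant point, a device that we take from \citet{hkk23}. Together with Theorems~\ref{thm:re}--\ref{thm:sq}, this gives our main result.

\begin{corollary}[Minimax rates]\label{cor:main}
Let $L>\kappa$, and let $\F$ be $\Cut_L$ or $\Sob^p_L$ with $1\le p\le2$. Then for all $n$, with absolute implied constants,
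\[
R^{\rm re}_n(\F)\asymp R^{\rm sq}_n(\F)\asymp\phi_n(L),\qquad R^{\rm ag}_n(\F)\asymp\Phi_n(L).
\]
For $p>2$, setting $S:=\sup_{0<a\le1}a\,\Phi_n(L/a^p)$, we have
\[
S/48\le R^{\rm ag}_n(\Sob^p_L)\le800\,S\log(e/S).
\]
\end{corollary}

The last inequality follows by integrating $\Phi_n(L/r^p)\le\min\{1,S/r\}$. Letting $n\to\infty$ gives a characterization of learnability.

\begin{corollary}[Capacity]\label{cor:cap}
For every kernel and $L>0$,
\[
\lim_{n\to\infty}\phi_n(L)=\min\{1,\sqrt{L\,\capa}\},\qquad
\lim_{n\to\infty}\Phi_n(L)\le2\min\{1,\sqrt{L\,\capa}\}.
\]
If $\kappa<\infty$, then for every $p\ge1$ and $L>0$,
\[
R^{\rm re}_n(\Sob^p_L)\to0\iff R^{\rm ag}_n(\Sob^p_L)\to0\iff\capa=0.
\]
For $K=\rho^{-\theta}$ on a compact metric space, these conditions hold if $\theta>\dim_H\Omega$ and fail if $0<\theta<\dim_H\Omega$.
\end{corollary}

\begin{remark}[Covering numbers do not decide learnability]
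The sets $[0,1]$ and $\{0\}\cup\{1/\log k:k\ge3\}$ both have box-counting dimension one. For $0<\theta<1$, learning is impossible on the first and possible on the second, which is countable.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

In this section $\Omega=[0,1]^d$, $K(x,y)=\|x-y\|^{-\theta}$, and $L>\kappa$ is fixed. Implied constants may depend on $d,\theta,p$ and $L$.

\begin{claim}\label{cl:table}
For $\Cut_L$, and for $\Sob^p_L$ with $p\le2$, the minimax risks have the following orders.
\[
\begin{array}{c|c|c}
 & R^{\rm re}_n\text{ and }R^{\rm sq}_n & R^{\rm ag}_n\\ \hline
0<\theta<d & 1 & 1\\
\theta=d & (\log n)^{-1/2} & (\log n)^{-1/2}\\
d<\theta<3d & n^{-(\theta-d)/(\theta+d)} & n^{-(\theta-d)/(\theta+d)}\\
\theta=3d & n^{-1/2} & n^{-1/2}(\log n)^{3/4}\\
\theta>3d & n^{-(\theta-d)/(\theta+d)} & n^{-1/2}
\end{array}
\]
\end{claim}

Thus label noise is free when $\theta<3d$. At $\theta=3d$, the distribution that attains the rate superimposes about $\log n$ grids of different mesh sizes.

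\begin{claim}\label{cl:p}
Let $\theta=d+sp$ with $s>0$ and $p\ge1$. Up to logarithmic factors, $R^{\rm ag}_n(\Sob^p_L)$ is of order
\[
n^{-\min\left\{\frac sd,\ \frac{sp}{2d+sp},\ \frac12\right\}}.
\]
\end{claim}

For $p\ge4$ the exponent equals $\min\{s/d,1/2\}$, which is also the exponent for worst-case $s$-H\"older functions. The last claim shows that our classes contain functions that are not average-H\"older, even after a change on a null set.

\begin{claim}\label{cl:slope}
Let $\mu$ be uniform and $d<\theta<d+1$. There is $f\in\Cut_L(\mu)$ such that every $g$ equal to $f$ almost everywhere satisfies $\sup_{y\ne x}|g(x)-g(y)|/\|x-y\|^\beta=\infty$ for all $\beta>0$, on a set of points $x$ of measure at least $1/2$.
\end{claim}

\section{Proofs}\label{sec:proofs}

For a set $Z$ of indices, $\x_Z$ denotes the corresponding subtuple.

\subsection{Two scaling lemmas}

\begin{lemma}\label{lem:M}
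Let $t>0$, $M=\M(t)<\infty$ and $\lambda=M/t$. Every tuple $\x$ of $m$ points satisfies $m\le M+\lambda I(\x)$.
\end{lemma}
\begin{proof}
We may assume that $I(\x)=c^2t$ with $1<c<\infty$. A uniformly random subtuple of size $\lfloor m/c\rfloor$ has expected energy at most $t$. Hence $M\ge\max\{1,\lfloor m/c\rfloor\}\ge m/(2c)$, and $m\le2cM\le M+c^2M$.
\end{proof}

\begin{lemma}\label{lem:Phi}
For $c\ge1$ we have $\Phi_n(cL)\le\sqrt c\,\Phi_n(L)$, and likewise for $\Phi_{n,p}$. If random weights $w$ satisfy $\E\sum_iw_i\le1$ and $\E I(\x,w)\le L$, then $\E v_n(w)\le3\Phi_n(L)$.
\end{lemma}
\begin{proof}
Given $w$ of finite energy, let $A:=\max\{1,\sum_iw_i,\sqrt{I(\x,w)/L}\}$. The weights $w/A$ are feasible for $\Phi_n(L)$, so $v_n(w)\le A\,v_n(w/A)\le A\,\Phi_n(L)$. In the first statement $A\le\sqrt c$, and in the second $\E A\le3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trace}}

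On $V$, the form $Q_2$ is given by a positive semidefinite operator $\mathcal L$. The matrix $H$ equals $(\Id+\lambda\mathcal L)^{-1}$ on $V$ and zero on $V^\perp$. So $H$ is symmetric, $0\preceq H\preceq\Id$, and
\begin{equation}\label{eq:var}
\langle y,Hy\rangle=\max_f\big\{2\langle y,f\rangle-\|f\|_2^2-\lambda Q_2(f)\big\}.
\end{equation}
The rows of $H$ sum to $1$, because $H$ fixes constant vectors. Its entries are nonnegative, because for $y\ge0$ replacing $f$ by its positive part does not increase the objective in (\ref{eq:H}). Let $h^i:=He_i$ be the $i$-th column and let $g_i:=H_{ii}$. Optimality of $h^i$ under rescaling gives $\lambda Q_2(h^i)=g_i-\|h^i\|_2^2\le g_i$.

Say that $j\ne i$ \emph{blocks} $i$ if $H_{ij}\ge g_j/2$. Mark each index $i$ independently with probability $g_i/8$. Let $Z$ be the set of marked indices that no marked index blocks. The probability that some marked index blocks $i$ is at most $\sum_jH_{ij}/4=1/4$, so
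\[
\E|Z|\ge\tfrac{3}{32}\tr H.
\]

Let $P$ be the symmetric set of pairs $(i,j)$, $i\ne j$, in which neither index blocks the other. For such a pair $h^i_i-h^i_j>g_i/2$, and in particular $x_i\ne x_j$. Using $g_ig_j\le(g_i^2+g_j^2)/2$,
\[
\E I(\x_Z)\le\frac1{64}\sum_{(i,j)\in P}K_{ij}g_i^2
\le\frac1{16}\sum_i\sum_{j\ne i}K_{ij}(h^i_i-h^i_j)^2
\le\frac1{32}\sum_iQ_2(h^i)\le\frac{\tr H}{32\lambda}.
\]
By Lemma~\ref{lem:M}, $\M(t)\ge\E[|Z|-\lambda I(\x_Z)]\ge\frac1{16}\tr H$. \qed

\subsection{Proof of Theorem~\ref{thm:rad}}

For $p\le2$ we have $Q_2\le Q_p$ on $[0,1]^n$, so we may assume $p\ge2$. Let $G:=\E[FF^\top]$, with orthonormal eigenvectors $\xi_k$ and eigenvalues $s_k^2$, where $s_k\ge0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:nuc}
\E\langle\sigma,F\rangle=\sum_k\E\big[\langle\sigma,\xi_k\rangle\langle F,\xi_k\rangle\big]\le\sum_ks_k.
\end{equation}
Define a pseudometric on the indices, and the sizes of its balls, by
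\[
\Delta_{ij}:=\big(\E(F_i-F_j)^2\big)^{1/2},\qquad n_i(r):=|\{j:\Delta_{ij}\le r\}|.
\]
Jensen's inequality gives $\sum_{i\ne j}K_{ij}\Delta_{ij}^p\le Ln^2$. We first show that typical balls are large.

\begin{lemma}\label{lem:thin}
For all $r>0$ and $\eta\in(0,1]$,
\[
\sum_{i=1}^n\min\Big\{\eta,\sqrt{\frac{\eta}{n_i(2r)}}\Big\}\le9n\,\Phi_n\Big(\frac{\eta^2L}{r^p}\Big).
\]
\end{lemma}
\begin{proof}
Mark each $i$ independently with probability $\pi_i:=\frac12\min\{\eta,1/n_i(2r)\}$. Let $Z$ be the set of marked indices with no other marked index within distance $r$. If $\Delta_{ij}\le r$, then $n_j(2r)\ge n_i(r)$. Hence $\sum_{j:\Delta_{ij}\le r}\pi_j\le1/2$, and for $i\ne j$,
\[
\pi_i/2\le\Pr[i\in Z]\le\pi_i,\qquad\Pr[i,j\in Z]\le\pi_i\pi_j\one\{\Delta_{ij}>r\}.
\]
Set $w_i:=\frac{\eta}{n\pi_i}\one\{i\in Z\}$. Then $\E\sum_iw_i\le\eta\le1$, and
\[
\E I(\x,w)\le\frac{\eta^2}{n^2}\sum_{i\ne j}K_{ij}\one\{\Delta_{ij}>r\}\le\frac{\eta^2L}{r^p}.
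\]
Since $w_i\ge1/n$ for $i\in Z$,
\[
\E v_n(w)\ge\sum_i\frac{\pi_i}{2}\cdot\frac1n\sqrt{\frac{\eta}{\pi_i}}
=\frac{1}{2\sqrt2\,n}\sum_i\min\Big\{\eta,\sqrt{\frac{\eta}{n_i(2r)}}\Big\}.
\]
Lemma~\ref{lem:Phi} finishes the proof, as $6\sqrt2\le9$.
\end{proof}

Next we show that large balls force a small spectrum.

\begin{lemma}\label{lem:spec}
For all $A>0$,
\[
\sum_ks_k\arctan(As_k)\le4\sum_{i=1}^n\int_0^1\min\big\{Ar,\ n_i(r/2)^{-1/2}\big\}\,dr.
\]
\end{lemma}
\begin{proof}
For $a>0$ let $B(a):=G(\Id+a^2G)^{-1}$. The left-hand side equals $\int_0^A\tr B(a)\,da$.

Fix $a$, and write $B(a)$ as the Gram matrix of vectors $u_1,\dots,u_n$. Since $B(a)\preceq G$, we have $\|u_i\|\le1$ and $\|u_i-u_j\|\le\Delta_{ij}$. Since $B(a)\preceq a^{-2}\Id$, we have $\sum_j\langle u_j,e\rangle^2\le a^{-2}$ for every unit vector $e$. Suppose $B_{ii}(a)\ge r^2>0$, and take $e=u_i/\|u_i\|$. Every $j$ with $\Delta_{ij}\le r/2$ then has $\langle u_j,e\rangle\ge r/2$, so $n_i(r/2)\,r^2/4\le a^{-2}$. In other words,
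\[
B_{ii}(a)\ge r^2\quad\Longrightarrow\quad a\le\frac{2}{r\sqrt{n_i(r/2)}}.
\]
Therefore
\[
\int_0^AB_{ii}(a)\,da=\int_0^12r\int_0^A\one\{B_{ii}(a)\ge r^2\}\,da\,dr
\le\int_0^1\min\Big\{2Ar,\frac{4}{\sqrt{n_i(r/2)}}\Big\}\,dr.
\]
Summing over $i$ proves the lemma.
\end{proof}

\paragraph{The case $p>2$.}
Let $A\to\infty$ in Lemma~\ref{lem:spec}, and apply Lemma~\ref{lem:thin} with radius $r/4$ and $\eta=1$. This gives
\[
\frac\pi2\sum_ks_k\le36n\int_0^1\Phi_n\big(L(4/r)^p\big)\,dr\le144\,n\,\Phi_{n,p}(L),
\]
and (\ref{eq:nuc}) concludes.

\paragraph{The case $p=2$.}
Let $t:=Ln^2$ and $M:=\M(t)$. If $M\ge n$, then $\Phi_n(L)=1$ and there is nothing to prove. Otherwise $M=n\phi_n(L)\le n\Phi_n(L)$. We split the spectrum at $1$.

For the large part, use Lemma~\ref{lem:spec} with $A=1$. Then use Lemma~\ref{lem:thin} with radius $r/4$ and $\eta=r$, a choice that makes the energy budget independent of $r$:
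\[
\frac\pi4\sum_{s_k>1}s_k
\le4\int_0^1r^{-1/2}\sum_i\min\Big\{r,\sqrt{\frac{r}{n_i(r/2)}}\Big\}\,dr
\le72\,n\,\Phi_n(16L)\le288\,n\,\Phi_n(L).
\]

For the small part, let $H$ be the smoother with $\lambda=M/t$. Since $F$ takes values in $V$, each $\xi_k$ with $s_k>0$ lies in $V$, and $\sum_ks_k^2Q_2(\xi_k)=\E Q_2(F)\le t$. For $0<s_k\le1$, taking $y=\xi_k$ and $f=s_k\xi_k$ in (\ref{eq:var}) gives
\[
\langle\xi_k,H\xi_k\rangle\ge2s_k-s_k^2-\lambda s_k^2Q_2(\xi_k)\ge s_k-\lambda s_k^2Q_2(\xi_k).
\]
Summing and using Proposition~\ref{prop:trace}, we get $\sum_{s_k\le1}s_k\le\tr H+\lambda t\le17M$. Since $1152/\pi+17<400$, the theorem follows from (\ref{eq:nuc}). \qed

\subsection{Proof of Theorem~\ref{thm:re}}

In this proof and the next two, we draw $N=n+1$ independent pairs $(x_i,y_i)\sim\D$ and identify a function with its vector of values. For a fixed function $f$ we then have $\E Q_p(f)=Nn\,\En_p(f,\mu)$.

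We may assume $M:=\M(Ln^2)<n$. Put $\lambda:=M/(Ln^2)$. Let $\widehat y_i$ be the prediction at $x_i$ from the other $n$ pairs, and define
\[
D_i:=\sum_{j\ne i}K_{ij},\qquad q_i:=\sum_{j\ne i}K_{ij}(y_i-y_j)^2,\qquad\pi_i:=\min\Big\{1,\frac1{2\lambda D_i}\Big\}.
\]
We claim that $|\widehat y_i-y_i|\le\lambda q_i+\pi_i$. If $D_i=\infty$, then $x_i$ is repeated and the error is zero. If $\pi_i=1$, the claim is trivial. Otherwise, Jensen's inequality gives $|\widehat y_i-y_i|\le\sqrt{q_i/D_i}\le\lambda q_i/2+1/(2\lambda D_i)$.

Let $Z$ contain each $i$ independently with probability $\pi_i$. Then $\E I(\x_Z)\le\sum_{i:\pi_i>0}\pi_i^2D_i\le\sum_i\pi_i/(2\lambda)$. By Lemma~\ref{lem:M}, $\sum_i\pi_i\le M+\frac12\sum_i\pi_i$, so $\sum_i\pi_i\le2M$. By exchangeability,
\[
\E L_\D(\widehat f)=\frac1N\sum_i\E|\widehat y_i-y_i|\le\lambda nL+\frac{2M}{N}\le\frac{3M}{n}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:ag}}

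Fix the $N$ pairs, and let $U$ be defined by the tuple $(x_1,\dots,x_N)$. For $t\le N$ and $c\in[0,1]$, put
\[
u_t(c):=U(y_1,\dots,y_{t-1},c,b_{t+1},\dots,b_N),\qquad\widehat y_t:=\tfrac12\big(1+u_t(0)-u_t(1)\big).
\]
The function $u_t$ is $1$-Lipschitz, so $\widehat y_t\in[0,1]$. Since the pairs are i.i.d., the expected risk of the learner given $T=t$ is $\E|\widehat y_t-y_t|$.

By the Lipschitz property,
\[
\widehat y_t-y_t\le\widehat y_t+u_t(y_t)-u_t(0),\qquad y_t-\widehat y_t\le1-\widehat y_t+u_t(y_t)-u_t(1).
\]
Both right-hand sides equal $\frac12+u_t(y_t)-\frac12(u_t(0)+u_t(1))$. Writing $U_t:=\E_bU(y_1,\dots,y_t,b_{t+1},\dots,b_N)$, we obtain $\E_b|\widehat y_t-y_t|\le\frac12+U_t-U_{t-1}$. Hence
\begin{equation}\label{eq:tele}
\sum_{t=1}^N\E_b|\widehat y_t-y_t|\le U(y)+\Big(\frac N2-\E_bU(b)\Big).
\end{equation}

Let $\sigma_i:=2b_i-1$. For $g\in[0,1]^N$ we have $N/2-\|g-b\|_1=\sum_i\sigma_i(g_i-\frac12)$. So the term in parentheses equals $\E[\langle\sigma,F\rangle-\lambda Q_p(F)]$, where $F(\sigma)$ maximizes $\langle\sigma,g\rangle-\lambda Q_p(g)$ over $g\in[0,1]^N$. Write $\E Q_p(F)=cLN^2$ and $\Psi:=400N\Phi_{n,p}(L)=\lambda LN^2$. By Theorem~\ref{thm:rad}, Lemma~\ref{lem:Phi} and $\Phi_{N,p}\le\Phi_{n,p}$, this term is at most
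\[
\Psi\max\{1,\sqrt c\}-\Psi c\le\Psi.
\]
Finally, $U(y)\le\|f-y\|_1+\lambda Q_p(f)$. Taking expectations in (\ref{eq:tele}) and dividing by $N$ gives
\[
\E L_\D(\widehat f)\le L_\D(f)+\lambda n\,\En_p(f,\mu)+\Psi/N,
\]
which implies the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}

The predictions lie in $[0,1]$, so we may assume $M:=\M(Ln^2)<n$. Then $\lambda=M/(Ln^2)$. The smoother $H$ of $(x_1,\dots,x_N)$ is equivariant under permutations of the points. So the prediction at $x_i$ from the other $n$ pairs is $\widehat y_i=c_i\sum_{j\ne i}H_{ij}y_j$, where $c_i:=1-H_{ii}\in[0,1]$.

With $r:=y-Hy$ we have $\sum_{j\ne i}H_{ij}y_j=c_iy_i-r_i$, and therefore $y_i-\widehat y_i=(1-c_i^2)y_i+c_ir_i$. By the Cauchy--Schwarz inequality,
\[
(y_i-\widehat y_i)^2\le(1-c_i^2)y_i^2+r_i^2\le2H_{ii}+r_i^2.
\]
By (\ref{eq:H}), $\|r\|_2^2\le\|f-y\|_2^2+\lambda Q_2(f)$. Summing over $i$ and using exchangeability,
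\begin{equation}\label{eq:loo}
\E L^{\rm sq}_\D(\widehat f)\le L^{\rm sq}_\D(f)+\frac{\lambda\,\E Q_2(f)+2\,\E\tr H}{N}.
\end{equation}
Proposition~\ref{prop:trace} gives $\tr H\le16M$, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $(\x,w)$ have positive weights, $\sum_iw_i\le1$ and $I(\x,w)\le L$. Its points are distinct. Since $L>\kappa$, there is a point $z$ such that the indices in $J:=\{i:K(x_i,z)\le L\}$ contribute at least half of $v_n(w)$. Note that $x_i\ne z$ for $i\in J$. Let $\mu$ give mass $w_i/3$ to $x_i$ for $i\in J$, and the remaining mass to $z$. Then every measurable $f:\Omega\to[0,1]$ satisfies
\[
\En_p(f,\mu)\le L/9+2L/3\le L.
\]
Draw $b\in\{0,1\}^J$ uniformly. Let $f_b\in\Cut_L(\mu)$ equal $b_i$ at $x_i$ for $i\in J$, and $0$ elsewhere.

\paragraph{Realizable case and squared loss.}
Take $\min\{n,\M(Ln^2)\}$ points with $I(\x)\le Ln^2$ and weights $1/n$, and let $Y=f_b(X)$. Each $x_i$ is missing from the sample with probability at least $2/3$. On that event $b_i$ is independent of the prediction, so the expected absolute loss at $x_i$ is $1/2$ and the expected squared loss is at least $1/4$. The points indexed by $J$ have total mass at least $\phi_n(L)/6$. This gives the first two bounds.

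\paragraph{Agnostic case.}
Take any $(\x,w)$ as above, and let $\gamma_i:=\frac14\min\{1,(nw_i)^{-1/2}\}$. Let $Y=0$ at $z$. At $x_i$, let $Y$ be binary and equal to $b_i$ with probability $\frac12+\gamma_i$. Then
\[
L_\D(\widehat f)-L_\D(f_b)=\sum_{i\in J}\frac{w_i}{3}\cdot2\gamma_i\,|\widehat f(x_i)-b_i|.
\]
Flipping $b_i$ changes the law of the sample by at most $n\cdot\frac{w_i}3\cdot16\gamma_i^2\le\frac13$ in Kullback--Leibler divergence. By Pinsker's inequality, the change in total variation is at most $\frac12$. Hence $\E|\widehat f(x_i)-b_i|\ge\frac14$, and the expected excess risk is at least $\sum_{i\in J}w_i\gamma_i/6\ge v_n(w)/48$. Take the supremum over $(\x,w)$.

\paragraph{Rescaled labels.}
Repeat both constructions with budget $L/a^p$, and multiply all labels by $a$. Then $af_b\in\Sob^p_L(\mu)$. Clipping predictions to $[0,a]$ only decreases the loss, so the absolute loss bounds scale by $a$. In every case $\mu$ does not depend on $b$, so it may be revealed to the learner. \qed

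\subsection{Proof of Corollary~\ref{cor:cap}}

For $c>0$ we have $I_{\lceil cn\rceil}/n^2\to c^2/\capa$. So for large $n$, $\M(Ln^2)\ge cn$ if $c^2<L\,\capa$, and $\M(Ln^2)<cn$ if $c^2>L\,\capa$. This gives the limit of $\phi_n$.

Let $(\x,w)$ be feasible for $\Phi_n(L)$, and let $k\ge1$ be an integer. Keep each point with $w_i\le1/k$ independently with probability $kw_i$. The resulting tuple has expected energy at most $Lk^2$. Lemma~\ref{lem:M} with $t=Lk^2$, together with $\sum_iw_i\le1$, yields
\begin{equation}\label{eq:light}
\sum_{i:\,w_i\le1/k}w_i\le2\phi_k(L).
\end{equation}
There are at most $k$ other points, and by the Cauchy--Schwarz inequality they contribute at most $\sqrt{k/n}$ to $v_n(w)$. Thus $\Phi_n(L)\le2\phi_k(L)+\sqrt{k/n}$. Let $n\to\infty$ and then $k\to\infty$.

If $\capa=0$, then $\Phi_{n,p}(L)\to0$ by dominated convergence, and Theorem~\ref{thm:ag} gives $R^{\rm re}_n\le R^{\rm ag}_n\to0$. If $\capa>0$ and $\kappa<\infty$, apply Theorem~\ref{thm:lower} with a fixed $a$ such that $L/a^p>\kappa$. The last statement follows from Frostman's theorem. \qed

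\subsection{Proofs from Section~\ref{sec:ex}}

We use the known order of the minimal Riesz energy of the cube \citep{hs}: for $m\ge2$, $I_m\asymp m^{1+\theta/d}$ if $\theta>d$, and $I_m\asymp m^2\log m$ if $\theta=d$. With $\gamma:=d/(\theta+d)$, this gives
\begin{equation}\label{eq:Mcube}
\M(t)\asymp1+t^\gamma\quad(\theta>d),\qquad\M(t)\asymp1+\sqrt{t/\log(2+t)}\quad(\theta=d).
\end{equation}

Let $(\x,w)$ be feasible for $\Phi_n(L)$. For $1\le j\le\lceil\log_2n\rceil$, consider the points with $2^{-j}<w_i\le2^{1-j}$, and let $L_j$ be their weighted interaction energy. There are at most $\min\{2^j,\M(4^jL_j)\}$ of them, and $\sum_jL_j\le L$. Bounding the remaining points by (\ref{eq:light}) with $k=n$, we get
\begin{equation}\label{eq:dyadic}
v_n(w)\le2\phi_n(L)+\sum_{j=1}^{\lceil\log_2n\rceil}\min\{2^j,\M(4^jL_j)\}\sqrt{\frac{2^{1-j}}{n}}.
\end{equation}

\paragraph{Proof of Claim~\ref{cl:table}.}
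By Corollary~\ref{cor:main}, it suffices to evaluate $\phi_n$ and $\Phi_n$. The row $\theta<d$ follows from Corollary~\ref{cor:cap}, and the other values of $\phi_n$ follow from (\ref{eq:Mcube}).

For $\theta=d$, the sum in (\ref{eq:dyadic}) is $O(n^{-1/2}\sum_j2^{j/2}j^{-1/2})=O((\log n)^{-1/2})$. For $\theta>d$ it is
\[
O\Big(n^{-1/2}\Big(1+\sum_jL_j^\gamma\,2^{j(2\gamma-1/2)}\Big)\Big).
\]
This is $O(n^{2\gamma-1})$ if $\theta<3d$ and $O(n^{-1/2})$ if $\theta>3d$. If $\theta=3d$, then $\gamma=1/4$, and H\"older's inequality gives $\sum_jL_j^{1/4}\le L^{1/4}\lceil\log_2n\rceil^{3/4}$. The bound $\Phi_n\ge\max\{\phi_n,n^{-1/2}\}$ matches these estimates except when $\theta=3d$.

So let $\theta=3d$, $b:=128$ and $J:=\lfloor(\log_bn)/(4d)\rfloor$, with $n$ large. For $1\le k\le J$, let $\Gamma_k$ consist of the centers of the $b^{kd}$ subcubes of side $b^{-k}$. For $j\le k$ let $\delta_{jk}:=b^{-j}8^{-(k-j)}$, which is at least $b^{-k}$. Discard a point of $\Gamma_k$ if it is within $\ell_\infty$-distance $\delta_{jk}$ of $\Gamma_j$ for some $j<k$. Each point of $\Gamma_j$ removes at most $(3\delta_{jk}b^k)^d$ points of $\Gamma_k$, so the discarded fraction is at most $\sum_{l\ge1}(3\cdot8^{-l})^d\le3/7$. Give each remaining point of $\Gamma_k$ the weight $\eta b^{-2kd}$, where $\eta\le1$ is chosen below. The total weight is at most $1$.

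For any $x$ and any $\delta\ge b^{-k}$, summing over dyadic shells gives
\[
\sum_{y\in\Gamma_k:\ \|x-y\|_\infty\ge\delta}\|x-y\|^{-3d}\le C_d\,b^{kd}\delta^{-2d}.
\]
The interaction between levels $j\le k$ is therefore at most
\[
b^{jd}\cdot\eta^2b^{-2jd-2kd}\cdot C_d\,b^{kd}\delta_{jk}^{-2d}=C_d\,\eta^2\,2^{-d(k-j)}.
\]
So the total energy is $O(\eta^2J)$. It is at most $L$ for $\eta=c/\sqrt J$ with a small constant $c$. All weights are at least $\eta n^{-1/2}\ge1/n$, and hence
\[
\Phi_n(L)\ge\sum_{k=1}^J\frac47\,b^{kd}\sqrt{\frac{\eta b^{-2kd}}{n}}=\frac47\,J\sqrt{\frac\eta n}\asymp\frac{(\log n)^{3/4}}{\sqrt n}.\tag*{\qed}
\]

\paragraph{Proof of Claim~\ref{cl:p}.}
For $p\le2$ this follows from Claim~\ref{cl:table}, so let $p>2$. For $\ell\ge1$ define
\[
\psi(\ell):=\max_{1\le u\le n}\frac{\min\{u,(\ell u^2)^\gamma\}}{\sqrt{un}}.
\]
Taking $\min\{\lfloor u\rfloor,\M(\ell u^2)\}$ points of weight $1/u$ shows that $\Phi_n(\ell)\gtrsim\psi(\ell)$. By (\ref{eq:dyadic}), $\Phi_n(\ell)\lesssim\psi(\ell)\log n$. Both bounds are uniform in $\ell$.

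The function being maximized increases up to $u_0:=\ell^{d/(sp)}$ and is a power of $u$ afterwards. So $\psi(\ell)=1$ if $u_0\ge n$, and otherwise
\[
\psi(\ell)=\max\big\{\ell^{d/(2sp)}n^{-1/2},\ \ell^\gamma n^{2\gamma-1}\big\}.
\]
Thus $a\,\psi(a^{-p})$ equals $a$ for $a\le n^{-s/d}$. On $[n^{-s/d},1]$ it is a maximum of two power functions of $a$, and so is largest at an endpoint. Its supremum is therefore $\max\{n^{-s/d},n^{-1/2},n^{2\gamma-1}\}$, where $1-2\gamma=sp/(2d+sp)$. By Lemma~\ref{lem:Phi}, $\Phi_n(L/a^p)\asymp\Phi_n(a^{-p})$, and Corollary~\ref{cor:main} concludes. \qed

\paragraph{Proof of Claim~\ref{cl:slope}.}
For a ball $B\subset\R^d$ of radius $r$, scaling gives $\int_B\int_{B^c}\|x-y\|^{-\theta}\,dy\,dx=Cr^{2d-\theta}$. Here $C<\infty$ because $d<\theta<d+1$, and the exponent is positive. Center balls at a dense sequence in $\Omega$, with radii so small that their volumes sum to at most $1/2$ and these integrals sum to at most $L/2$. Let $f$ be the indicator of their union. Cut weight is subadditive under unions, so $f\in\Cut_L(\mu)$. If $g=f$ almost everywhere, then $\{g=1\}$ is dense. The supremum is therefore infinite on $\{g=0\}$, which has measure at least $1/2$. \qed

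\section{Discussion}

We have shown that smoothness can be averaged over both points of a pair, under an arbitrary unknown distribution, and still control learning. For $p\le2$, the minimax risk is determined up to absolute constants by how many points, or how diffuse a measure, the space can hold within a given interaction energy.

The results also show what distribution-freeness costs. For $p=2$ and the squared loss on the cube, the classical rate under the uniform design is $n^{-2s/(2s+d)}$, while the worst design gives $n^{-2s/(2s+2d)}$. In effect the dimension doubles. This is due to the designs themselves and not to the learner's ignorance of them, since the lower bounds hold when $\mu$ is known. In particular, unlabeled data cannot improve these minimax rates.

Several questions remain. Our guarantees hold in expectation, and we have not determined the optimal dependence on a confidence parameter. For $p>2$, a logarithm separates the agnostic bounds, and we have not determined the realizable rate. The lower bounds do not cover budgets $L\le\kappa$ sharply. Finally, our rates are worst-case over $\mu$, and it would be interesting to know for which kernels one learner is optimal under every $\mu$ separately.

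\appendix
\section{Smoothness of higher order}\label{app:higher}

For the squared loss, the characterization extends to averages of arbitrary nonnegative quadratic forms in $k\ge3$ function values. Let $q$ be a measurable map from $\Omega^k$ to positive semidefinite $k\times k$ matrices that vanishes on tuples with a repeated point. Write $f(\mathbf X):=(f(X_1),\dots,f(X_k))$ and define
\[
\Sob^q_L(\mu):=\big\{f:\Omega\to[0,1]\ :\ \E_{\mathbf X\sim\mu^k}\big[f(\mathbf X)^\top q(\mathbf X)f(\mathbf X)\big]\le L\big\}.
\]
Examples are weighted squared divided differences and squared residuals of local polynomial fits. For a finite set $Z\subset\Omega$ let $I_q(Z):=\sum_{\mathbf z\in Z^k}\tr q(\mathbf z)$, and put
\[
\M_q(t):=\sup\{|Z|:I_q(Z)\le t\},\qquad\phi^q_n(L):=\min\{1,\M_q(Ln^k)/n\}.
\]
Call two distinct points \emph{unrelated} if $q$ vanishes on every tuple containing both.

\begin{theorem}
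For every $q$, $L>0$ and $n\ge1$, we have $R^{\rm sq}_n(\Sob^q_L)\le15\,\phi^q_n(L)$. If there are two points such that every $x\in\Omega$ is unrelated to one of them, then also $R^{\rm sq}_n(\Sob^q_L)\ge\phi^q_n(L)/36$.
\end{theorem}

\begin{proof}
For the upper bound, let $t:=Ln^k$, assume $M:=\M_q(t)<n$, and put $\lambda:=M/t$. The proof of Lemma~\ref{lem:M} gives $|Z|\le M+\lambda I_q(Z)$ for every finite set $Z$. Given $N=n+1$ points, let $Q(f):=\sum_{\mathbf i}f_{\mathbf i}^\top q(\x_{\mathbf i})f_{\mathbf i}$ for $f\in V$, where $\mathbf i$ ranges over $k$-tuples of distinct indices, and let $Q:=\infty$ off $V$. Use the rule (\ref{eq:fw}) with $Q$ in place of $Q_2$, clipped to $[0,1]$. The derivation of (\ref{eq:loo}) is unchanged. For $f\in\Sob^q_L(\mu)$ we have $\lambda\E Q(f)/N\le\lambda n^{k-1}L=M/n$. So it suffices to show that $\tr H\le7M$.

For $\tau>0$, let $P$ be the orthogonal projection onto the span of the eigenvectors of $\lambda Q$ in $V$ with eigenvalue at most $\tau$, and let $\nu=\nu(\tau)$ be its rank. There is a random set $Z$ of exactly $\nu$ indices with $\Pr[A\subset Z]=\det P_A$ for every index set $A$, where $P_A$ is the principal submatrix \citep{lyons}. Repeated points have equal rows in $P$, so the points of $\x_Z$ are distinct. The eigenvalues of $P_A$ lie in $[0,1]$, so $\det P_A$ is at most the smallest of them. Hence
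\[
\lambda\,\E I_q(\x_Z)=\lambda\sum_{\mathbf i}\tr q(\x_{\mathbf i})\det P_{\mathbf i}\le\lambda\sum_{\mathbf i}\tr\big(q(\x_{\mathbf i})P_{\mathbf i}\big)\le\tau\nu.
\]
Keep each element of $Z$ independently with probability $\eta:=\min\{1,(2\tau)^{-1/2}\}$. Since $k\ge3$, we get $\eta\nu\le M+\eta^k\tau\nu\le M+\eta\nu/2$. So $\nu(\tau)\le2M(1+\sqrt{2\tau})$, and
\[
\tr H=\int_0^\infty\frac{\nu(\tau)}{(1+\tau)^2}\,d\tau\le(2+\sqrt2\,\pi)M\le7M.
\]

For the lower bound, take a set of $n\phi^q_n(L)$ points with $I_q\le Ln^k$. At least half of them are unrelated to a common point $z$. Give each of these mass $1/(3n)$, and give the rest to $z$. Since $f^\top qf\le k\tr q$ on $[0,1]^k$ and $k3^{-k}\le1$, every labeling belongs to $\Sob^q_L(\mu)$. The realizable argument in the proof of Theorem~\ref{thm:lower} now applies.
\end{proof}

\end{document}
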